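\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bt}{\bm{\tau}}
\newcommand{\bs}{\bm{\sigma}}
\newcommand{\sq}{\mathrm{sq}}

\title{Reward-Independent Transmission Scheduling: A Square-Root Rule for All Joint AoI Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

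\begin{document}
\maketitle
\vspace{-1.8cm}

\begin{abstract}
A scheduler for a remote estimation system is normally designed for one reward. Chen \emph{et al.} observed that the threshold structure of the optimal scheduler can disappear when the sum of the estimation mean-square errors (MSEs) is replaced by their product. In this paper, we ask how much a scheduler has to know about the reward, and we show that for tail exponents and stability it needs to know nothing. First, we construct a stationary policy for $N$ sensors and $M$ fading channels that uses no process parameters and no channel statistics. If any policy gives probability $\varepsilon$ to an increasing event of the age-of-information (AoI) vector, then our policy gives it probability at most $\varepsilon\exp(O(\sqrt{\ln(1/\varepsilon)}))$. This holds for all such events at once and for every channel process. Then, we prove that no policy improves the order of the square root. For Markov fading, we obtain a necessary and sufficient stability condition for every positive combination of products of powers of the MSEs, and we show that a threshold policy is stabilizing whenever any policy is. In addition, for the product reward we prove that, once all AoIs are large, every optimal action maximizes the probability that at least one packet gets through.
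\end{abstract}

\section{Introduction}\label{sec:intro}
When many sensors report to a remote estimator over a few fading channels, a scheduler decides in each slot who transmits and on which channel. The estimation mean-square error (MSE) of each process is an increasing function of its age of information (AoI). The designer must combine these errors into one objective, and applications call for different combinations. A sum measures overall accuracy, a maximum measures the weakest loop, and a product penalizes the simultaneous loss of several estimates.

Most existing work concerns the sum. Chen \emph{et al.}~\cite{chen} studied threshold properties of the optimal policy in the AoI and channel states, and used them to guide deep reinforcement learning (DRL). Further structure for additive costs is developed in~\cite{chenliu}. In~\cite[Remark~3]{chen}, a numerical example shows that the optimal policy need not be a threshold policy when the reward is the negative \emph{product} of the MSEs. That paper does not determine when the product problem has a finite value, or what structure it has instead. The example suggests a broader question: \emph{must a scheduler be told how the errors will be combined?} There is a real conflict here. To shorten the outage of one sensor, the scheduler should serve that sensor. To shorten a joint outage, it should serve whichever sensor has the best channel. In Section~\ref{sec:examples}, the optimal policy for the sum has infinite product cost, although both costs can be kept finite.

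Known results that cover many rewards at once rely on symmetry. When all sources receive statistically identical service, maximum-age-first policies can be optimal for all symmetric nondecreasing penalties~\cite{sun}; see also~\cite{kadota}. For unequal static erasure links and one channel, Srivastava \emph{et al.}~\cite{srivastava} showed that maximum-age-first has the best tail exponent for the maximum AoI. Tail exponents of individual peak ages are studied, in other models, in~\cite{lin,yeh}. In queueing, largest-weighted-delay-first~\cite{lwdf} and the exponential rule~\cite{exprule,stolyar} have optimal exponents for a weighted maximum whose weights are supplied to the scheduler.

Stability conditions are also available for the sum. For static links, Wu \emph{et al.}~\cite{wu} gave a per-sensor necessary condition, and a stronger sufficient condition based on grouping the sensors. Pang \emph{et al.}~\cite{pang} gave a necessary condition and a separate sufficient condition for sensor-dependent Markov fading. Liu \emph{et al.}~\cite{liumarkov,liusemi} found exact conditions when all sensors see the same channels. They also treat delayed channel information, which we do not. We know of no earlier result on a policy that optimizes all joint AoI tails over unequal channels, or on the stability region of the product reward.

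In this paper, we answer the question for the $N$-sensor-$M$-channel system of~\cite{chen}. Our contributions are the following.
\begin{itemize}
\item We introduce the \textbf{square-root policy}. It calls a sensor old if its AoI is at least the square root of the largest AoI, and it maximizes the probability that some old sensor gets through. For every channel process, this one policy minimizes the probability $\varepsilon$ of every increasing AoI event up to a factor $\exp(O(\sqrt{\ln(1/\varepsilon)}))$ (Theorem~\ref{thm:main}). Thus there is no trade-off between the exponents of different joint tails.
\item We prove a \textbf{matching converse}. Under a nondegeneracy condition, every policy loses a factor $\exp(\Omega(\sqrt{\ln(1/\varepsilon)}))$ on some increasing event (Theorem~\ref{thm:converse}).
\item We derive the \textbf{exact stability region} over Markov fading for a class of rewards that contains the sum and the product (Theorem~\ref{thm:stability}). Policies with both threshold properties of~\cite{chen} attain the whole region. For the sum, the per-sensor necessary condition turns out to be sufficient. For the product, there is one inequality for each subset of sensors, and the optimal actions at large AoIs minimize a function of the channel state alone (Theorem~\ref{thm:product}).
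\end{itemize}
The proofs do not use the structural theorems of~\cite{chen}.

\textbf{Outline:} Section~\ref{sec:model} gives the model, and Section~\ref{sec:problem} states the problems and defines the policies. Section~\ref{sec:tails} treats joint tails, and Section~\ref{sec:stability} treats stability and threshold structure. Section~\ref{sec:examples} contains two examples, and Section~\ref{sec:conclusion} concludes. The technical lemmas are proved in the appendices.

\section{System Model}\label{sec:model}
There are $N$ sensors, indexed by $\cN=\{1,\dots,N\}$, and $M\le N$ channels. Slots are numbered $t=1,2,\dots$. Inequalities between vectors are componentwise.

\subsection{Dynamic Processes and Estimation Error}
Sensor $n$ observes the linear process
\[
\mathbf{x}_{n,t+1}=\bA_n\mathbf{x}_{n,t}+\mathbf{w}_{n,t},\qquad
\mathbf{y}_{n,t}=\mathbf{C}_n\mathbf{x}_{n,t}+\mathbf{v}_{n,t},
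\]
with independent white Gaussian noises of covariances $\mathbf{W}_n$ and $\mathbf{V}_n$. As in~\cite{chen}, the spectral radius $\rho_n$ of $\bA_n$ exceeds one, $(\bA_n,\mathbf{C}_n)$ is observable, and $(\bA_n,\sqrt{\mathbf{W}_n})$ is controllable. The sensor runs a steady-state Kalman filter with error covariance $\bar{\mathbf{P}}_n$ and sends its estimate when scheduled.

We say that a sensor \emph{delivers} in a slot if its packet is received in that slot. The AoI satisfies $\tau_{n,t+1}=1$ if sensor $n$ delivers in slot $t$, and $\tau_{n,t+1}=\tau_{n,t}+1$ otherwise. We write $\bt_t=(\tau_{1,t},\dots,\tau_{N,t})\in\mathbb{N}^N$, and the initial vector $\bt_1$ is fixed but arbitrary. The remote MSE of process $n$ is $c_n(\tau_{n,t})$, where
\[
c_n(\tau)=\Tr f_n^{\tau}(\bar{\mathbf{P}}_n),\qquad f_n(\mathbf{X})=\bA_n\mathbf{X}\bA_n^\top+\mathbf{W}_n .
\]
We need only the following standard properties (cf.~\cite[Lemma~1]{liumarkov}).

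\begin{lemma}[Growth of the MSE]\label{lem:mse}
The function $c_n$ is nondecreasing. There is $\kappa_0>0$, and for each $\delta>0$ there is $\kappa_\delta<\infty$, such that for all $\tau\ge1$ and $i\ge0$,
\[
c_n(\tau)\ge\kappa_0\rho_n^{2\tau},\qquad c_n(\tau+i)\le\kappa_\delta(\rho_n^2+\delta)^i c_n(\tau).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:standard}.
\end{proof}

\subsection{Wireless Channels and Scheduling}
The channel state $\bH_t$ is an $N\times M$ matrix with entries $h_{n,m,t}\in\{1,\dots,\bar h\}$. Level $h$ has packet drop probability $\tilde p_h$, where
\[
1>\bar d\triangleq\tilde p_1>\tilde p_2>\dots>\tilde p_{\bar h}\triangleq\underline d>0 .
\]
The process $(\bH_t)$ is not influenced by the transmissions. \emph{Unless stated otherwise, it is arbitrary.} It may be nonstationary and correlated across sensors, channels and slots.

An action $\ba=(a_1,\dots,a_N)$ gives the $M$ channels to $M$ distinct sensors. Here $a_n$ is the channel of sensor $n$, and $a_n=0$ means that it is not scheduled. Put $d_n(\bH,\ba)=\tilde p_{h_{n,a_n}}$ if $a_n\ne0$, and $d_n(\bH,\ba)=1$ otherwise. Given the channel sequence, the past and the action $\ba_t$, the sensors fail to deliver independently, with probabilities $d_n(\bH_t,\ba_t)$.

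A policy $\pi$ chooses $\ba_t$, possibly at random, from $\bH_t$ and the past. Its law is $\P^\pi$. We write $\P^\pi_{\bH}$ for this law conditioned on the entire channel sequence.

\section{Problem Formulation and Scheduling Policies}\label{sec:problem}
\subsection{Joint Tails and Stability}
Let the reward be $-g(\bt_t)$, where $g\ge0$ is nondecreasing. A set $\cD\subseteq\mathbb{N}^N$ is \emph{increasing} if $\bt\in\cD$ and $\bt'\ge\bt$ imply $\bt'\in\cD$. The tail events $\{g>u\}$ of all such costs are exactly the increasing sets.

\begin{problem}\label{prob:tails}
Find one policy that comes as close as possible to $\min_\pi\P^\pi(\bt_t\in\cD)$ for all slots $t$ and all increasing sets $\cD$ simultaneously.
\end{problem}

\begin{problem}\label{prob:stability}
For a discount factor $\gamma\in(0,1)$ and a cost
\begin{equation}\label{eq:cost}
g(\bt)=\sum_{r=1}^R b_r\prod_{n=1}^N c_n(\tau_n)^{\alpha_{r,n}},\qquad b_r>0,\quad\alpha_{r,n}\ge0,
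\end{equation}
decide whether some policy makes $J^\pi=\sum_{t\ge1}\gamma^{t-1}\E^\pi g(\bt_t)$ finite, and whether some policy keeps $\E^\pi g(\bt_t)$ bounded.
\end{problem}
Both $\sum_n c_n(\tau_n)$ and $\prod_n c_n(\tau_n)$ have the form~\eqref{eq:cost}. We also use the following two notions from~\cite{chen}.

\begin{definition}[Threshold Policies]\label{def:threshold}
A stationary deterministic policy has the \emph{channel-state threshold property} if a sensor holding channel $m$ keeps it when only its own state on channel $m$ is raised. It has the \emph{AoI-state threshold property} if a scheduled sensor stays scheduled, on a channel that is no worse for it, when only its own AoI is raised.
\end{definition}

\subsection{Outage Probabilities}
For $\cS\subseteq\cN$, define
\[
F(\cS,\bH,\ba)=\prod_{n\in\cS}d_n(\bH,\ba),\qquad \ell(\cS,\bH)=\min_{\ba}F(\cS,\bH,\ba).
\]
Thus $F$ is the probability that no member of $\cS$ delivers in the current slot. Minimizing it is a maximum-weight bipartite matching problem, with weights $-\ln\tilde p_{h_{n,m}}$ for $n\in\cS$ and zero for $n\notin\cS$. The function $\ell$ is nonincreasing in $\cS$, and $\underline d^M\le\ell(\cS,\bH)\le\bar d$ for $\cS\neq\emptyset$.

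Consider the finite set consisting of $0$, $1$ and all products of at most $M$ drop probabilities, with repetition allowed. Let $\beta\in(0,1)$ be the least distance between two of its distinct elements. Then
\begin{equation}\label{eq:gap}
\text{every value of $F$ is at least $\beta$, and distinct values of $F$ differ by at least $\beta$.}
\end{equation}

We say that the fading is \emph{Markov} if $(\bH_t)$ is an irreducible Markov chain on some set of channel matrices, with transition matrix $\bm\Pi$ and any initial law. In this case, put
\begin{equation}\label{eq:lambda}
\lambda(\cS)=\text{spectral radius of }\operatorname{diag}\big(\ell(\cS,\cdot)\big)\,\bm\Pi .
\end{equation}
The row sums give $\lambda(\cS)\le\bar d$ for $\cS\ne\emptyset$. When the $\bH_t$ are independent and identically distributed (i.i.d.), as in~\cite{chen}, we have $\lambda(\cS)=\E\,\ell(\cS,\bH_1)$.

\subsection{The Square-Root and Cutoff Policies}
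Rank the sensors by decreasing AoI, with ties broken by index. Order the actions lexicographically.

\begin{definition}[Square-Root Policy]\label{def:sq}
At the state $(\bt,\bH)$, the policy $\pi_{\sq}$ does the following.
\begin{enumerate}
\item It forms the set of old sensors $\cO=\{n:\tau_n^2\ge\max_j\tau_j\}$, an initial segment of the ranking.
\item It finds the shortest initial segment $\cO^-$ with $\ell(\cO^-,\bH)=\ell(\cO,\bH)$.
\item It plays the first minimizer $\ba$ of $F(\cO^-,\bH,\cdot)$.
\end{enumerate}
\end{definition}
The action is computed by polynomially many matchings. Since $\cO^-\subseteq\cO$, we have $\ell(\cO,\bH)\le F(\cO,\bH,\ba)\le F(\cO^-,\bH,\ba)=\ell(\cO,\bH)$. Together with $\bar d<1$, this gives
\begin{equation}\label{eq:core}
F(\cO,\bH,\ba)=\ell(\cO,\bH),\quad\text{and no sensor in $\cO\setminus\cO^-$ is scheduled.}
\end{equation}
In other words, $\pi_{\sq}$ minimizes the outage probability of the old sensors, and step~2 resolves ties in favor of the oldest. We write $\P^{\sq}$ and $\E^{\sq}$ for its law and expectation.

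\begin{definition}[Cutoff Policy]\label{def:cutoff}
For an integer $K\ge1$, the policy $\pi_K$ forms $\cO=\{n:\tau_n\ge K\}$ and plays the first minimizer of $F(\cO,\bH,\cdot)$.
\end{definition}

\section{Joint AoI Tails}\label{sec:tails}
We first compute the best probability of a single joint outage. Let
\[
\sigma_{n,t}=\min\{\tau_{n,t},t\}-1 .
\]
This is the length of the run of slots without a delivery of sensor $n$ at the end of slots $1,\dots,t-1$. We have $\tau_{n,t}=\sigma_{n,t}+1$ if $\sigma_{n,t}<t-1$, and $\tau_{n,t}=\sigma_{n,t}+\tau_{n,1}$ otherwise. Hence $\bt_t$ is a fixed nondecreasing function of $\bs_t=(\sigma_{1,t},\dots,\sigma_{N,t})$.

For $\bk\in\{0,\dots,t-1\}^N$, write $|\bk|=\max_nk_n$ and $\cS_i(\bk)=\{n:k_n\ge i\}$. The event $\{\bs_t\ge\bk\}=\{\bt_t\ge\bk+\mathbf{1}\}$ says that, for each $i=1,\dots,|\bk|$, no member of $\cS_i(\bk)$ delivers in slot $t-i$. Define
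\begin{equation}\label{eq:floor}
\Lambda_t(\bk)=\prod_{i=1}^{|\bk|}\ell\big(\cS_i(\bk),\bH_{t-i}\big),\qquad\text{so that}\quad\underline d^{M|\bk|}\le\Lambda_t(\bk)\le\bar d^{\,|\bk|}.
\end{equation}

\begin{lemma}[Outage Floor]\label{lem:floor}
For every channel sequence and every policy, $\P^\pi_{\bH}(\bs_t\ge\bk)\ge\Lambda_t(\bk)$. Equality is attained by a policy that depends on $t$ and $\bk$.
\end{lemma}
\begin{proof}
Given the past and the action, the requirement of slot $t-i$ is met with probability $F(\cS_i(\bk),\bH_{t-i},\ba_{t-i})\ge\ell(\cS_i(\bk),\bH_{t-i})$. Multiply over the slots. Equality holds if a minimizing action is played in each of them.
\end{proof}
The one-sensor static case of this argument is~\cite[Proposition~3]{srivastava}. The bound, and hence Theorem~\ref{thm:main} below, remains valid when $\pi$ sees the whole channel sequence in advance.

\subsection{Achievability}
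The policy that attains the floor knows which sensors matter in each slot. Our main result shows that this knowledge is worth only a subexponential factor.

\begin{theorem}\label{thm:main}
There is a constant $C$, depending only on $N$, $M$, the drop probabilities and $\bt_1$, with the following property. For every channel process, every policy $\pi$, every slot $t$ and every increasing set $\cD$,
\begin{equation}\label{eq:main}
\P^{\sq}(\bt_t\in\cD)\le\varepsilon\exp\Big(C\sqrt{1+\ln(1/\varepsilon)}\Big),\qquad\text{where }\varepsilon=\P^\pi(\bt_t\in\cD).
\end{equation}
The right-hand side is read as zero when $\varepsilon=0$.
\end{theorem}

\begin{remark}[Why a Square Root]
Consider an outage of a set $\cS$ lasting $L$ slots, and suppose that sensors count as old from age $K$ onward. The scheduler may overlook a member of $\cS$ for $K$ slots. It may also be distracted about $L/K$ times by each sensor outside $\cS$. The choice $K=\sqrt L$ balances these losses. The difficulty is that distractions have random times and lengths, so counting their possible positions would cost an extra factor $\ln L$ in the exponent. The proof avoids this by using~\eqref{eq:gap} and step~2 of Definition~\ref{def:sq}.
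\end{remark}

The proof rests on the following estimate, which holds for each channel sequence separately.

\begin{lemma}[Pathwise Outage Bound]\label{lem:key}
There is a constant $C_1$, depending only on $N$, $M$, the drop probabilities and $\bt_1$, such that for every channel sequence, every $t$ and every $\bk\in\{0,\dots,t-1\}^N$,
\[
\P^{\sq}_{\bH}(\bs_t\ge\bk)\le e^{C_1\sqrt{|\bk|}}\,\Lambda_t(\bk).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\{\bt_t\in\cD\}=\{\bs_t\in\cD'\}$ for a set $\cD'$ that is increasing within $\{0,\dots,t-1\}^N$ and does not depend on the policy. If $\cD'$ is empty, both sides of~\eqref{eq:main} vanish. Assume that it is not.

First, fix a channel sequence and put $x=\P^\pi_{\bH}(\bs_t\in\cD')$. For $\bk\in\cD'$, the event $\{\bs_t\ge\bk\}$ is contained in $\{\bs_t\in\cD'\}$. Lemma~\ref{lem:floor} and~\eqref{eq:floor} therefore give
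\[
0<\Lambda_t(\bk)\le\min\{x,\bar d^{\,|\bk|}\}.
\]
At most $(L+1)^N\le e^{N\sqrt L}$ vectors have $|\bk|=L$. Put $C_2=C_1+N$ and $L_0=\lceil\ln x/\ln\bar d\,\rceil$, so that $\bar d^{\,L_0}\le x$. Applying Lemma~\ref{lem:key} and splitting the sum at $L_0$, we obtain
\begin{align*}
\P^{\sq}_{\bH}(\bs_t\in\cD')
&\le\sum_{L\ge0}e^{C_2\sqrt L}\min\{x,\bar d^{\,L}\}
\le x\,e^{C_2\sqrt{L_0}}\Big(L_0+\sum_{i\ge0}\bar d^{\,i}e^{C_2\sqrt i}\Big)\\
&\le x\exp\Big(C_3\sqrt{1+\ln(1/x)}\Big),
\end{align*}
where $C_3$ depends only on $C_2$ and $\bar d$.

Second, we average over the channel sequence. Let $c_0=\max\{1,C_3^2/4\}$ and $\varphi(x)=xe^{C_3v(x)}$, where $v(x)=\sqrt{c_0-\ln x}$. Then
\[
\varphi'(x)=e^{C_3v(x)}\Big(1-\frac{C_3}{2v(x)}\Big).
\]
On $(0,1]$ both factors are nonnegative and decreasing in $x$, so $\varphi$ is concave. The pathwise bound is at most $\varphi(x)$, and $\E x=\varepsilon$. Jensen's inequality gives $\P^{\sq}(\bt_t\in\cD)\le\varphi(\varepsilon)$, which implies~\eqref{eq:main} with $C=C_3\sqrt{c_0}$.
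\end{proof}

Theorem~\ref{thm:main} yields a comparison that is uniform over all rewards.

\begin{corollary}\label{cor:moments}
For every $p>1$ there is $C_p$, depending only on $p$ and $C$, such that for every nondecreasing $g\ge0$, every policy $\pi$ and every $t$,
\[
\E^{\sq}g(\bt_t)\le C_p\big(\E^\pi g(\bt_t)^p\big)^{1/p}.
\]
\end{corollary}
\begin{proof}
Fix $\nu\in(1/p,1)$. The right-hand side of~\eqref{eq:main} is at most $C'\varepsilon^\nu$ for some $C'$. Let $z=(\E^\pi g(\bt_t)^p)^{1/p}$. Since $\{g>u\}$ is increasing, Markov's inequality gives $\P^{\sq}(g(\bt_t)>u)\le C'(z/u)^{p\nu}$ for $u>0$. Integrating over $u$ yields $\E^{\sq}g(\bt_t)\le z+C'z/(p\nu-1)$.
\end{proof}

For Markov fading, the optimal exponents are explicit. Define
\[
I(\bk)=-\sum_{i=1}^{|\bk|}\ln\lambda\big(\cS_i(\bk)\big),
\]
which is the Lov\'asz extension~\cite{lovasz} of the set function $-\ln\lambda$.

\begin{lemma}[Average Floor]\label{lem:markov}
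For Markov fading there is $\kappa\ge1$, independent of $t$, $\bk$ and the initial law, such that
$\kappa^{-1}e^{-I(\bk)}\le\E\Lambda_t(\bk)\le\kappa e^{-I(\bk)}$. For i.i.d.\ fading, one may take $\kappa=1$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:standard}.
\end{proof}
Combining Lemmas~\ref{lem:floor}--\ref{lem:markov}, for every policy $\pi$ and all $|\bk|<t$,
\begin{equation}\label{eq:exponent}
\P^\pi(\bs_t\ge\bk)\ge\kappa^{-1}e^{-I(\bk)},\qquad
\P^{\sq}(\bs_t\ge\bk)\le\kappa e^{-I(\bk)+C_1\sqrt{|\bk|}}.
\end{equation}
Thus $I$ is the best possible decay rate in every direction, and $\pi_{\sq}$ attains it in all directions together.

\subsection{Converse}
The square root in~\eqref{eq:main} is unavoidable, even for a policy that knows the channel statistics and even after any initial transient.

\begin{theorem}\label{thm:converse}
Let the fading be i.i.d., and suppose that $\lambda(\cS_0)>\lambda(\cN)$ for some set $\cS_0$ of $M$ sensors. There are $c>0$ and $K_0$ with the following property. For every policy $\pi$, every slot $t_0$ and every integer $K\ge K_0$, there are a slot $t>t_0$ and an increasing set $\cD$ such that $\varepsilon=\min_{\pi'}\P^{\pi'}(\bt_t\in\cD)$ satisfies $0<\varepsilon\le\bar d^{\,K}$ and
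\[
\P^\pi(\bt_t\in\cD)\ge\varepsilon\exp\Big(c\sqrt{\ln(1/\varepsilon)}\Big).
\]
\end{theorem}
The hypothesis holds whenever $N>M$, $\bar h\ge2$ and all channel matrices have positive probability. It also holds for one channel shared by two sensors with different static drop probabilities.

\begin{proof}
Add the other sensors to $\cS_0$ one at a time. At some step we find $\cS$ with $|\cS|\ge M$ and $j\notin\cS$ such that
\[
\theta\triangleq\lambda(\cS\cup\{j\})/\lambda(\cS)<1 .
\]
Write $\lambda=\lambda(\cS)$. Divide the $K^2$ slots starting at $t_0$ into $K$ blocks of length $K$. Let $E_b$ be the event that no member of $\cS$ delivers in blocks $1,\dots,b$. Let $E_b'\subseteq E_b$ require in addition that $j$ does not deliver in block $b$. For $1\le b\le K$, both events have the form $\{\bt_t\ge\bk+\mathbf{1}\}$ with $t=t_0+bK$ and $|\bk|=bK$. By Lemma~\ref{lem:floor}, their least probabilities over all policies are $\lambda^{bK}$ and $\lambda^{bK}\theta^K$, respectively. Put
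\[
\mu_b=\P^\pi(E_b)/\lambda^{bK}\ge1,\qquad\mu_0=1 .
\]

First, we show that each delivery of $j$ is costly for $\cS$. Define $Y_s=0$ if a member of $\cS$ delivers in slot $s$. Otherwise, define $Y_s=\bar d$ if $j$ delivers and $Y_s=1$ if it does not. We claim that
\begin{equation}\label{eq:cost-of-j}
\E^\pi[Y_s\mid\text{past},\bH_s,\ba_s]\ge\ell(\cS,\bH_s).
\end{equation}
If $j$ is not scheduled, the left-hand side equals $F(\cS,\bH_s,\ba_s)$, and the claim holds. If $j$ is scheduled, the left-hand side is at least $\bar dF(\cS,\bH_s,\ba_s)$. In that case some member of $\cS$ is unscheduled, because $|\cS|\ge M$. Handing it the channel of $j$ shows that $\ell(\cS,\bH_s)\le\bar dF(\cS,\bH_s,\ba_s)$. This proves~\eqref{eq:cost-of-j}.

Since $\bH_s$ is independent of the past, $\E^\pi[Y_s\mid\text{past}]\ge\lambda$. Multiplying over block $b$ gives
\begin{equation}\label{eq:block}
\lambda^K\P^\pi(E_{b-1})\le\E^\pi\Big[\mathbf{1}_{E_{b-1}}\prod_{s\in\text{block }b}Y_s\Big]\le\P^\pi(E_b')+\bar d\,\P^\pi(E_b).
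\end{equation}

Second, we distinguish two cases.
\begin{itemize}
\item[(a)] Suppose that $\P^\pi(E_b')\ge\frac12(1-\bar d)\lambda^{bK}$ for some $b$. Then $\P^\pi(E_b')$ exceeds its minimum by a factor of at least $\frac12(1-\bar d)\theta^{-K}$.
\item[(b)] Otherwise, \eqref{eq:block} and $\mu_{b-1}\ge1$ give, for every $b$,
\[
\bar d\mu_b\ge\mu_{b-1}-\tfrac12(1-\bar d)\ge\tfrac12(1+\bar d)\mu_{b-1}.
\]
Then $\P^\pi(E_K)$ exceeds its minimum by the factor $\mu_K\ge\big((1+\bar d)/(2\bar d)\big)^K$.
\end{itemize}
For suitable $c'>0$ and $K_0$, the factor is at least $e^{c'K}$ in both cases. The selected event has $K\le|\bk|\le K^2$, so~\eqref{eq:floor} gives $\underline d^{MK^2}\le\varepsilon\le\bar d^{\,K}$. The theorem follows with $c=c'/\sqrt{M\ln(1/\underline d)}$.
\end{proof}

\section{Stability and Threshold Structure for Coupled Rewards}\label{sec:stability}
We now return to the counterexample of~\cite{chen} and solve Problem~\ref{prob:stability}.

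\subsection{Threshold Properties}
\begin{proposition}\label{prop:threshold}
For all $N$, $M$ and $K$, the policy $\pi_K$ has both properties in Definition~\ref{def:threshold}. The policy $\pi_{\sq}$ always has the channel-state threshold property, and it has the AoI-state threshold property when $M=1$.
\end{proposition}
\begin{proof}
Both policies play a minimizer $\ba$ of $F(\cO,\bH,\cdot)$, and they read only the rows of $\bH$ indexed by $\cO$. Suppose that $a_n=m$ and that $h_{n,m}$ is raised. If $n\notin\cO$, the action is unchanged. If $n\in\cO$, the objective is multiplied by a factor less than one at the actions that give channel $m$ to sensor $n$, and is unchanged at all others. Every new minimizer therefore gives channel $m$ to sensor $n$.

Now raise the AoI of a sensor $n$ scheduled by $\pi_K$. The action can change, from $\ba$ to $\ba'$, only if the old set changes from $\cO$ to $\cO\cup\{n\}$ with $n\notin\cO$. Omitting $\bH$, the optimality of $\ba'$ and of $\ba$ gives
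\[
F(\cO,\ba')d_n(\ba')\le F(\cO,\ba)d_n(\ba)\le F(\cO,\ba')d_n(\ba).
\]
Hence $d_n(\ba')\le d_n(\ba)<1$, as required.

When $M=1$, $\pi_{\sq}$ schedules the highest-ranked sensor among the old sensors with the best channel. Raising its AoI keeps it old, makes no other sensor old, and cannot lower its rank. It is therefore still scheduled.
\end{proof}

The cutoff policies lose only an arbitrarily small amount in the exponent.

\begin{lemma}[Cutoff Outage Bound]\label{lem:cutoff}
For every $\bt_1$, every channel sequence and all $|\bk|<t$,
\[
\P^{\pi_K}_{\bH}(\bs_t\ge\bk)\le\beta^{-NK}(K/\beta)^Ne^{\delta_K|\bk|}\Lambda_t(\bk),\qquad\delta_K=\frac{1+N\ln(K/\beta)}{K}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:cutoff}.
\end{proof}

\subsection{Stability Conditions}
For Markov fading and the cost~\eqref{eq:cost}, define
\[
\Theta=\max_{1\le r\le R}\ \max_{\emptyset\ne\cS\subseteq\cN}\ \lambda(\cS)\prod_{n\in\cS}\rho_n^{2\alpha_{r,n}} .
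\]

\begin{theorem}\label{thm:stability}
Consider Markov fading and any initial state.
\begin{itemize}
\item[(a)] If $\gamma\Theta\ge1$, then $J^\pi=\infty$ for every policy. If $\gamma\Theta<1$, then $J^\pi<\infty$ for $\pi=\pi_{\sq}$ and for $\pi=\pi_K$ with all sufficiently large $K$. For each such $K$, we have $J^{\pi_K}\le Bg(\bt_1)$, where $B$ does not depend on the initial state.
\item[(b)] If $\Theta\ge1$, then $\E^\pi g(\bt_t)\to\infty$ for every policy. If $\Theta<1$, then $\sup_t\E^\pi g(\bt_t)<\infty$ for $\pi=\pi_{\sq}$ and for $\pi=\pi_K$ with all sufficiently large $K$.
\end{itemize}
\end{theorem}
So the single policy $\pi_{\sq}$ stabilizes every stabilizable cost of the form~\eqref{eq:cost}. By Proposition~\ref{prop:threshold}, the loss of threshold structure observed in~\cite{chen} never affects whether a finite cost is attainable.

\begin{proof}
It suffices to treat one term of~\eqref{eq:cost}, so we drop the index $r$. Below, $B_1,B_2,\dots$ are positive constants independent of $t$ and $\bk$.

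First, suppose that $\Theta\ge1$. Let $\cS$ attain the maximum, and put $w=\prod_{n\in\cS}\rho_n^{2\alpha_n}$. Then $w>1$, because $\lambda(\cS)<1$. Let $\xi=\min_{n\in\cS}\sigma_{n,t}$. Lemma~\ref{lem:mse} gives $g(\bt_t)\ge B_1w^\xi$, and~\eqref{eq:exponent} gives $\P^\pi(\xi\ge i)\ge\kappa^{-1}\lambda(\cS)^i$ for $i<t$. Therefore
\[
\E^\pi g(\bt_t)\ge B_1\sum_{i=1}^{t-1}(w^i-w^{i-1})\P^\pi(\xi\ge i)\ge B_2\sum_{i=1}^{t-1}\Theta^i .
\]
The right-hand side tends to infinity, and its discounted sum diverges if $\gamma\Theta\ge1$. This proves both negative statements.

Second, fix $\delta>0$. Let $\pi$ be $\pi_{\sq}$, or $\pi_K$ with $\delta_K\le\delta$. By Lemmas~\ref{lem:key}--\ref{lem:cutoff},
\[
\P^\pi(\bs_t=\bk)\le B_3e^{\delta|\bk|}\prod_{i=1}^{|\bk|}\lambda\big(\cS_i(\bk)\big).
\]
Put $w_n=(\rho_n^2+\delta)^{\alpha_n}$. Since $\bt_t\le\bt_1+\bs_t$, Lemma~\ref{lem:mse} shows that on $\{\bs_t=\bk\}$,
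\[
g(\bt_t)\le B_4g(\bt_1)\prod_nw_n^{k_n}=B_4g(\bt_1)\prod_{i=1}^{|\bk|}\prod_{n\in\cS_i(\bk)}w_n .
\]
Let $\Theta_\delta=e^\delta\max_{\cS\ne\emptyset}\lambda(\cS)\prod_{n\in\cS}w_n$. Summing over $\bk$, and then over $t$, gives
\begin{align*}
\E^\pi g(\bt_t)&\le B_3B_4g(\bt_1)\sum_{L=0}^{t-1}(L+1)^N\Theta_\delta^L,\\
J^\pi&\le\frac{B_3B_4g(\bt_1)}{1-\gamma}\sum_{L\ge0}(L+1)^N(\gamma\Theta_\delta)^L .
\end{align*}
Since $\Theta_\delta\to\Theta$ as $\delta\to0$ and $\delta_K\to0$ as $K\to\infty$, both positive statements follow. For $\pi_K$, neither $B_3$ nor $B_4$ depends on the initial state.
\end{proof}

\begin{remark}[Sum and Product]\label{rem:sumproduct}
The expected sum of the MSEs can be kept bounded if and only if
\[
\rho_n^2\,\lambda(\{n\})<1\quad\text{for every }n .
\]
Thus a network is stabilizable as soon as each sensor would be stabilizable alone, however many sensors share the channels. For static links with drop probabilities in $(0,1)$, this shows that the necessary condition in~\cite[Assumption~1]{wu} is sufficient, even with one channel. The expected product can be kept bounded if and only if
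\begin{equation}\label{eq:region}
\sum_{n\in\cS}\ln\rho_n^2<-\ln\lambda(\cS)\quad\text{for every nonempty }\cS\subseteq\cN .
\end{equation}
For the discounted problems, replace $\lambda$ by $\gamma\lambda$.
\end{remark}

\subsection{The Optimal Policy for the Multiplicative Reward}
Let $J^*(\bt,\bH)$ be the optimal discounted cost from the state $(\bt,\bH)$. The costs are nonnegative and the action set is finite, so $J^*$ satisfies the Bellman equation~\cite[Ch.~7]{puterman}. The optimal actions are the minimizers of $\E[J^*(\bt^+,\bH^+)\mid\bt,\bH,\ba]$, where $(\bt^+,\bH^+)$ is the next state.

\begin{theorem}\label{thm:product}
Let the fading be Markov, $g(\bt)=\prod_nc_n(\tau_n)$ and $\gamma\Theta<1$. There is $\tau^*$ such that, whenever $\min_n\tau_n\ge\tau^*$, every optimal action at $(\bt,\bH)$ minimizes $F(\cN,\bH,\cdot)$.
\end{theorem}
In this region, the AoIs and the process parameters serve only to break ties. With one channel, the optimal policy schedules a sensor with the best link, even if another sensor is far older and more unstable.

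\begin{proof}
Let $U(\bt')=\E[J^*(\bt',\bH^+)\mid\bH]$. Theorem~\ref{thm:stability}(a) gives $g\le U\le Bg$. Separating the outcome in which nobody delivers, we write
\[
\E[J^*(\bt^+,\bH^+)\mid\bt,\bH,\ba]=F(\cN,\bH,\ba)\,U(\bt+\mathbf{1})+\Delta(\ba).
\]
Every other outcome resets at least one AoI, so
\[
0\le\Delta(\ba)\le Bg(\bt+\mathbf{1})\max_n\frac{c_n(1)}{c_n(\tau_n+1)} .
\]
Since each $c_n$ tends to infinity, we can choose $\tau^*$ so that this bound is less than $\beta g(\bt+\mathbf{1})\le\beta U(\bt+\mathbf{1})$. By~\eqref{eq:gap}, an action that does not minimize $F(\cN,\bH,\cdot)$ has a first term larger than that of a minimizer by at least $\beta U(\bt+\mathbf{1})$. It is therefore not optimal.
\end{proof}

\section{Numerical Examples}\label{sec:examples}
Both examples are evaluated analytically, with $\gamma=0.95$ and $M=1$.

\subsection{The Number of Sensors That Can Be Supported}
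Take the drop probabilities $0.2$, $0.15$, $0.1$, $0.05$ and $0.01$ used in~\cite{chen}. Let them be equally likely, independently across sensors and slots, and let $\rho_n=1.4$ for all $n$. For a set of $i$ sensors, $\lambda$ is the mean of the least of $i$ drop probabilities:
\[
\lambda_i=0.01+0.04\cdot0.8^i+0.05\,(0.6^i+0.4^i+0.2^i).
\]
By Remark~\ref{rem:sumproduct} and Table~\ref{tab:region}, the sum problem has a finite value for every $N$. The product problem has a finite value exactly when $N\le5$.

\begin{table}[t]
\centering
\caption{Stability Index of a Set of $i$ Sensors for the Product Reward}
\label{tab:region}
\begin{tabular}{c|cccccc}
\hline\hline
$i$ & 1 & 2 & 3 & 4 & 5 & 6\\
\hline
$\lambda_i$ & 0.1020 & 0.0636 & 0.0449 & 0.0342 & 0.0275 & 0.0230\\
$\gamma\lambda_i\,1.4^{2i}$ & 0.190 & 0.232 & 0.321 & 0.480 & 0.756 & 1.240\\
\hline\hline
\end{tabular}
\end{table}

\subsection{The Sum-Optimal Policy Can Have Infinite Product Cost}
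Take two scalar processes with $\rho_1=1.4$ and $\rho_2=1.3$, static drop probabilities $d_1=0.4$ and $d_2=0.1$, and $\bt_1=(1,1)$. Then $\Theta=0.784$ for both the sum and the product, so $\pi_{\sq}$ makes both costs finite.

Now consider the sum problem at the state $(\tau,\tau)$, and put $x=\gamma d_1\rho_1^2<1$. For a scalar process, $c_n(\tau)$ is an affine function of $\rho_n^{2\tau}$. Scheduling sensor~2 first costs at least
\[
c_1(\tau)+\gamma\sum_{i\ge0}(\gamma d_1)^ic_1(\tau+1+i)=\Big(1+\frac{\gamma\rho_1^2}{1-x}+o(1)\Big)c_1(\tau)
\]
as $\tau\to\infty$. Alternatively, schedule sensor~1 until it delivers, and then act optimally. By Theorem~\ref{thm:stability}(a) and $\rho_2<\rho_1$, this costs at most
\begin{align*}
&\sum_{i\ge0}(\gamma d_1)^i\Big[c_1(\tau+i)+c_2(\tau+i)+\gamma B\big(c_1(1)+c_2(\tau+i+1)\big)\Big]\\
&\qquad=\Big(1+\frac{x}{1-x}+o(1)\Big)c_1(\tau).
\end{align*}
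Since $x<\gamma\rho_1^2$, every sum-optimal policy schedules sensor~1 at $(\tau,\tau)$ for all large $\tau$. Under such a policy, the probability that nobody delivers in the first $t$ slots is at least a positive constant times $d_1^t$. As $\gamma d_1\rho_1^2\rho_2^2>1.25$, its discounted product cost is infinite.

\section{Conclusion}\label{sec:conclusion}
We have shown that one explicit policy attains the optimal exponent of every joint AoI tail, without knowing the reward, the processes or the channel statistics. Its loss at probability level $\varepsilon$ is a factor $\exp(O(\sqrt{\ln(1/\varepsilon)}))$, and the order of this exponent cannot be improved in general. We have also determined the stability region for sums and products of the MSEs, and shown that threshold policies attain it.

The constants in our bounds grow with $N$ and $1/\beta$. We do not claim that $\pi_{\sq}$ is close to optimal in mean cost, which remains a task for methods such as the DRL algorithms of~\cite{chen}. Two questions are left open. One is whether Theorem~\ref{thm:main} can be achieved by an AoI-state threshold policy when $M\ge2$. The other is whether the joint exponents remain simultaneously attainable with delayed channel information.

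\appendices
\section{Proof of Lemma~\ref{lem:key}}\label{app:key}
The channel sequence is fixed, and all probabilities are conditional on it. The case $\bk=\mathbf{0}$ is trivial, so let $L=|\bk|\ge1$ and $s_0=t-L$. For $s$ in the window $\{s_0,\dots,t-1\}$, put
\[
\mathcal{T}_s=\cS_{t-s}(\bk)=\{n:s\ge t-k_n\},\qquad\ell_s=\ell(\mathcal{T}_s,\bH_s).
\]
The sets $\mathcal{T}_s$ are nonempty and nondecreasing in $s$. Let $G_s$ be the event that no member of $\mathcal{T}_s$ delivers in slot $s$. Then $G\triangleq\bigcap_sG_s=\{\bs_t\ge\bk\}$ and $\prod_s\ell_s=\Lambda_t(\bk)$. Let $\cF_s$ be the history at the start of slot $s$, let $\cO_s$ be the old set in that slot, and let $Z_s=\max_n\tau_{n,s}$.

We use the following consequence of the tower property. If the weights $Y_s\ge0$ are $\cF_{s+1}$-measurable and $b\ge1$, then
\begin{equation}\label{eq:tower}
\E[\mathbf{1}_{G_s}Y_s\mid\cF_s]\le b\,\ell_s\ \ \text{for all }s
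\quad\Longrightarrow\quad
\E\Big[\mathbf{1}_G\prod_sY_s\,\Big|\,\cF_{s_0}\Big]\le b^L\Lambda_t(\bk).
\end{equation}

\subsection{Choice of the Weights}
Each slot has one of three types, which is known at its start. We use~\eqref{eq:gap} in each case. By~\eqref{eq:core}, the probability that no old sensor delivers is $\ell(\cO_s,\bH_s)$.
\begin{itemize}
\item[(a)] If $\mathcal{T}_s\not\subseteq\cO_s$, put $Y_s=\beta$. Then $\E[\mathbf{1}_{G_s}Y_s\mid\cF_s]\le\beta\le\ell_s$.
\item[(b)] If $\mathcal{T}_s\subseteq\cO_s$ and $\ell(\cO_s,\bH_s)<\ell_s$, put $Y_s=\beta$ if an old sensor delivers, and $Y_s=1$ otherwise. Then
\[
\E[\mathbf{1}_{G_s}Y_s\mid\cF_s]\le\ell(\cO_s,\bH_s)+\beta\le\ell_s .
\]
\item[(c)] If $\mathcal{T}_s\subseteq\cO_s$ and $\ell(\cO_s,\bH_s)=\ell_s$, put $Y_s=\beta/L$ if an old sensor delivers, and $Y_s=1$ otherwise. Then
\[
\E[\mathbf{1}_{G_s}Y_s\mid\cF_s]\le\ell_s+\beta/L\le(1+1/L)\ell_s .
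\]
\end{itemize}
The cases are exhaustive because $\ell$ is nonincreasing in the set. Hence~\eqref{eq:tower} applies with $b=1+1/L$, and $b^L\le e$.

\subsection{Counting the Weighted Slots}
We now work on $G$ and count the slots with $Y_s<1$.

\emph{Type (a).} Some $n\in\mathcal{T}_s$ has $\tau_{n,s}<\sqrt{Z_s}\le\sqrt{Z_{s_0}+L}$. On $G$, this sensor does not deliver in slots $t-k_n,\dots,s-1$. Hence
\[
1\le s-(t-k_n)+1\le\tau_{n,s}<\sqrt{Z_{s_0}+L}.
\]
Each sensor accounts for at most $\sqrt{Z_{s_0}+L}$ slots. There are therefore at most $N(\sqrt{Z_{s_0}}+\sqrt L)$ slots of type~(a).

\emph{Type (b).} Number the window slots by $u=s-s_0+1\in\{1,\dots,L\}$. A sensor with $k_n=L$ never delivers in the window, so $Z_s\ge u$. Suppose that sensor $j$ delivers while old in the slots numbered $u<u'$. In the later slot, its AoI is at most $u'-u$ and at least $\sqrt{u'}$. Thus
\[
\sqrt{u'}-\sqrt u=\frac{u'-u}{\sqrt{u'}+\sqrt u}\ge\frac12 .
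\]
Since $1\le\sqrt u\le\sqrt L$, each sensor delivers while old at most $2\sqrt L$ times. At most $2N\sqrt L$ slots of type~(b) have $Y_s<1$.

\emph{Type (c).} Suppose that an old sensor $j$ delivers in such a slot $s$. On $G$, we have $j\notin\mathcal{T}_s$. Let $n$ be the last-ranked member of $\mathcal{T}_s$, and let $\mathcal{I}$ be the initial segment of the ranking that ends at $n$. Then $\mathcal{T}_s\subseteq\mathcal{I}\subseteq\cO_s$, so $\ell(\mathcal{I},\bH_s)=\ell(\cO_s,\bH_s)$. It follows that $\cO_s^-\subseteq\mathcal{I}$. By~\eqref{eq:core}, $j\in\cO_s^-$, so $j$ ranks before $n$ in slot $s$. Charge this slot to the ordered pair $(j,n)$.

On $G$, sensor $n$ does not deliver in slots $s,\dots,t-1$. In every later window slot $s'$, we thus have $\tau_{j,s'}\le s'-s<\tau_{n,s'}$, and $j$ ranks after $n$. No pair is charged twice. At most $N^2$ slots of type~(c) have $Y_s<1$.

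Combining the three counts, on $G$ we have
\[
\prod_sY_s\ge\beta^{N\sqrt{Z_{s_0}}+3N\sqrt L}(\beta/L)^{N^2}.
\]
The right-hand side is $\cF_{s_0}$-measurable. Hence~\eqref{eq:tower} gives
\begin{equation}\label{eq:conditional}
\P^{\sq}_{\bH}(\bs_t\ge\bk)\le e^{C_0\sqrt{|\bk|}}\,\Lambda_t(\bk)\,\E\big[\beta^{-N\sqrt{Z_{t-|\bk|}}}\big],
\end{equation}
where $C_0$ depends only on $N$ and $\beta$.

\subsection{Removing the Dependence on the Largest AoI}
It remains to bound
\[
m_t=\max_{s\le t}\E\big[\beta^{-N\sqrt{Z_s}}\big]
\]
uniformly in $t$ and the channel sequence. It is finite because $Z_s\le Z_1+s-1$. Let $1\le y<s\le t$. Apply~\eqref{eq:conditional} at time $s$ to each of the $N$ vectors with one entry equal to $y$ and the others zero. With~\eqref{eq:floor}, this gives
\[
\P^{\sq}_{\bH}(|\bs_s|\ge y)\le Ne^{C_0\sqrt y}\,\bar d^{\,y}m_t .
\]
For $y\ge s$ the left-hand side is zero, so the bound holds for all $y\ge1$. Since $Z_s\le Z_1+|\bs_s|$, for every integer $y_0\ge1$,
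\[
m_t\le\beta^{-N\sqrt{Z_1+y_0}}+m_t\sum_{y>y_0}Ne^{C_0\sqrt y}\,\bar d^{\,y}\beta^{-N\sqrt{Z_1+y}} .
\]
The series converges because $\bar d<1$. Choose $y_0$, depending only on $N$, $\beta$, $\bar d$ and $Z_1$, so that its sum is at most $1/2$. Then $m_t\le2\beta^{-N\sqrt{Z_1+y_0}}$. Substituting this into~\eqref{eq:conditional} and using $|\bk|\ge1$ proves the lemma.

\section{Proof of Lemma~\ref{lem:cutoff}}\label{app:cutoff}
We keep the notation of Appendix~\ref{app:key}, now with $\cO_s=\{n:\tau_{n,s}\ge K\}$. If $\mathcal{T}_s\not\subseteq\cO_s$, put $Y_s=\beta$. The conditional expectation in~\eqref{eq:tower} is then at most $\beta\le\ell_s$. If $\mathcal{T}_s\subseteq\cO_s$, put $Y_s=\beta/K$ when an old sensor delivers, and $Y_s=1$ otherwise. The conditional expectation is then at most
\[
\ell(\cO_s,\bH_s)+\beta/K\le(1+1/K)\ell_s .
\]
So~\eqref{eq:tower} applies with $b=1+1/K$.

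On $G$, a sensor $n\in\mathcal{T}_s\setminus\cO_s$ satisfies $1\le s-(t-k_n)+1<K$. There are thus at most $NK$ slots of the first kind. Two deliveries of the same sensor while old are at least $K$ slots apart, so at most $N(L/K+1)$ slots contain such a delivery. Therefore
\[
\P^{\pi_K}_{\bH}(G)\le e^{L/K}\beta^{-NK}(K/\beta)^{N(L/K+1)}\Lambda_t(\bk),
\]
which is the stated bound.

\section{Proofs of Lemmas~\ref{lem:mse} and~\ref{lem:markov}}\label{app:standard}
\emph{Lemma~\ref{lem:mse}.} We drop the index $n$. A measurement update does not increase the covariance, so $\bar{\mathbf{P}}\preceq f(\bar{\mathbf{P}})$. Since $f$ preserves this order, $c$ is nondecreasing. Also $c(\tau)\ge\Tr\mathbf{W}>0$, and
\[
f^{\tau+i}(\bar{\mathbf{P}})=\bA^if^\tau(\bar{\mathbf{P}})(\bA^i)^\top+\sum_{j=0}^{i-1}\bA^j\mathbf{W}(\bA^j)^\top .
\]
Taking traces gives $c(\tau+i)\le c(\tau)\sum_{j=0}^i\|\bA^j\|^2$. The upper bound follows from Gelfand's formula $\|\bA^j\|^{1/j}\to\rho$ and from $\rho^2+\delta>1$.

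Let $l$ be the state dimension. Controllability gives $f^l(\bar{\mathbf{P}})\succeq\omega\mathbf{I}$ for some $\omega>0$. Hence $c(l+i)\ge\omega\|\bA^i\|^2\ge\omega\rho^{2i}$. Adjusting the constant for $\tau<l$ gives the lower bound.

\emph{Lemma~\ref{lem:markov}.} The matrix $\mathbf{T}_{\cS}=\operatorname{diag}(\ell(\cS,\cdot))\bm\Pi$ is nonnegative and irreducible. By the Perron--Frobenius theorem, it has a positive right eigenvector with eigenvalue $\lambda(\cS)$. Let $\kappa'$ be the largest ratio between two entries of this vector, maximized over $\cS$. Comparing $\mathbf{1}$ with the eigenvector gives
\[
\E\Big[\prod_{s=u}^{u+i-1}\ell(\cS,\bH_s)\,\Big|\,\bH_1,\dots,\bH_u\Big]
=(\mathbf{T}_{\cS}^i\mathbf{1})(\bH_u)\in\big[\lambda(\cS)^i/\kappa',\ \kappa'\lambda(\cS)^i\big].
\]
The product~\eqref{eq:floor} consists of at most $N$ consecutive blocks, on each of which the set is constant. Applying this estimate from the last block to the first proves the lemma with $\kappa=(\kappa')^N$. For i.i.d.\ fading the factors are independent, so $\E\Lambda_t(\bk)=e^{-I(\bk)}$.

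\end{document}
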